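\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Exponential Price of Fading in Link Scheduling and Power Control under Local Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With static channels, greedy link scheduling and power control stabilizes a fraction $\sigma$ of the power constrained stability region whenever the conflict graph has Local Pooling Factor (LPF) at least $\sigma$. We ask how much of this guarantee survives fading, among policies with polynomial running time and polynomial convergence time. For conflict graphs with no induced $K_{r,r}$, $r$ fixed, we give such a policy that achieves a fraction $\exp(-O_r(\sigma^{-1}\ln(2/\sigma)))$ under every finite-state fading law that is i.i.d.\ in time. Conversely, if 3SAT has no randomized subexponential algorithms, then for all small $\sigma$ no such policy achieves $\exp(-c/\sigma)$, where $c>0$ is a constant. The converse uses ON/OFF fading that is correlated across links, on graphs with no induced $K_{14,14}$. Under this hypothesis, and for each $r\ge14$, fading therefore reduces the guarantee from $\sigma$ to $\exp(-\sigma^{-1+o(1)})$.
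\end{abstract}

\section{Introduction}

A wireless network with limited energy must decide in each slot which links transmit and at what power. The optimal rule \cite{Neely} solves a maximum weight independent set problem in every slot, which is intractable in general. Greedy rules are the usual substitute, and their throughput over static channels is bounded below by the Local Pooling Factor (LPF) of the conflict graph \cite{Dimakis,JLS}. Sridharan and Koksal \cite{SK} carried this guarantee over to joint scheduling and power control with their Greedy Energy Constrained Scheduler (GECS). They proposed the LPF as a single parameter for describing cross-layer schemes, and they left fading channels open.

Fading makes a difference even in the smallest networks. Consider three links whose conflict graph is a path. The LPF is $1$, yet a suitably timed fading pattern holds greedy scheduling to $4/5$ of the stability region \cite{Reddy}. This could be a defect of the greedy rule, to be cured by a better policy. It could also be that the LPF says nothing about fading networks. To decide whether the LPF is a cross-layer parameter, one has to ask what the \emph{best} efficient policy can guarantee when the LPF is at least $\sigma$.

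Our contribution is an answer that is tight up to a logarithmic factor in the exponent, for graphs that exclude a fixed induced biclique. On these graphs we give a polynomial-time policy whose guarantee under fading depends only on $\sigma$ and the excluded biclique. It does not depend on the network size, the interference degree or the channel statistics. The guarantee is exponentially small in $1/\sigma$, up to that logarithm. We then show, under a standard complexity hypothesis, that no policy with polynomial running and convergence times avoids an exponential loss. This holds on a class of graphs where the fraction $\sigma$ is efficiently achievable with static channels. So neither the LPF nor any fixed power of it is an efficiently achievable guarantee under fading.

Earlier work on fading has analyzed particular schedulers. Reddy, Sanghavi and Shakkottai \cite{Reddy} describe Greedy Maximal Scheduling through a pooling factor that depends on the channel law, and bound it by the inverse of the interference degree. Joo, Lin, Ryu and Shroff \cite{JLRS} give a distributed greedy scheme. The scheduler of \cite{SKfading} achieves the LPF relative to the region of the \emph{mean} link rates, which omits the opportunistic gain. On the negative side, Shah, Tse and Tsitsiklis \cite{STT} show that efficient low-delay scheduling is hard on general graphs. Our converse has to work on graphs where the static problem is easy.

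For maximum weight independent set, constant-factor approximations are known when the graph has a suitable elimination order or orientation \cite{BHNSS,YeBorodin,KT}. Excluding an induced $K_{r,r}$ alone gives a known ratio that is polynomial in the size of the optimum \cite{BTTW}. Our policy combines the relaxation of Lov\'asz and Schrijver \cite{LS} with the fractional local ratio method \cite{BHNSS}. The new step is to show that whenever this rounding does badly, the graph contains a violation of local pooling. For this we adapt two sampling arguments of Kwan, Letzter, Sudakov and Tran \cite{KLST}. The converse uses a subexponential reduction through low-degree polynomials, as Khot did \cite{Khot}, and random sparsification in the spirit of \cite{Trevisan}. It is guided by the fact that induced bipartite subgraphs of a random graph have only logarithmic degree \cite{EKT}. The main difficulty is to keep this property in a graph that hides a large independent set.

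Section II gives the model and Section III the policy. Section IV states the results, which are proved in the appendices.

\section{System Model}

The network has a set $\cE$ of $n$ links with single-hop traffic. Interference is given by a conflict graph $G$ with vertex set $\cE$, and $I_l$ denotes the set of neighbors of $l$. The links active in a slot must be independent in $G$. For a vector $x$ and a set $Y$ we write $x(Y)=\sum_{l\in Y}x_l$.

We call $G$ \emph{$K_{r,r}$-free} if it has no \emph{induced} complete bipartite subgraph with $r$ vertices on each side. Such graphs may have arbitrarily large cliques and degrees. Every graph of interference degree less than $r$ is $K_{r,r}$-free, and so are all forests and chordal graphs when $r\geq2$.

The channel state $j(t)$ is i.i.d.\ over slots, takes finitely many values, and is seen by the scheduler. Link $l$ has a finite set of power levels that includes $0$. In state $j$, power $P$ gives it rate $f_l(j,P)$, with $f_l(j,0)=0$. Its average power budget is $P_l^{av}$. The channels are \emph{static} if there is only one state. Arrivals $A_l(t)$ are i.i.d.\ over slots with mean $\lambda_l$. Arrivals, rates, powers and budgets are rational and are scaled to lie in $[0,1]$.

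The power constrained stability region $\Lambda$ is described by stationary rules \cite{Neely}. A vector $\lambda\ge0$ is in $\Lambda$ if some randomized rule, depending only on the current channel state, gives each link $l$ mean rate at least $\lambda_l$ with mean power at most $P_l^{av}$. Following \cite{Neely}, each link has a data queue and a virtual power queue, both initially empty:
\begin{align*}
Q_l(t+1)&=[Q_l(t)-f_l(j(t),P_l(t))]^++A_l(t),\\
U_l(t+1)&=[U_l(t)-P_l^{av}]^++P_l(t).
\end{align*}
Link $l$ spends at most $TP_l^{av}+U_l(T)$ units of energy in the first $T$ slots.

\begin{defn}\label{def:eff}
A policy is an algorithm, possibly randomized, that is given the full description of the network, including the channel and arrival statistics. Let $\ell$ be the length of this description. The policy is \emph{efficient} if its first $T$ slots take time polynomial in $\ell$ and $T$. It \emph{guarantees the fraction $\gamma$} on a class of networks if there is a polynomial $p$ such that
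\begin{equation}\label{eq:guar}
\E\sum_{l}\big(Q_l(T)+U_l(T)\big)\le p(\ell)\sqrt{T}
\end{equation}
for every network in the class, every $\lambda\in\gamma\Lambda$ and every $T$.
\end{defn}

Condition \eqref{eq:guar} says that throughput and average power approach their targets in polynomial time. It is weaker than asking for polynomially bounded queues. Some condition of this kind is needed, since otherwise a policy could spread an exhaustive search over exponentially many slots.

\section{Relaxation-Guided Energy Constrained Scheduler (RECS)}

Fix $r\ge2$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}, a bipartite graph with at most $s$ vertices per side and no $K_{r,r}$ has $O_r(s^{2-1/r})$ edges. Fix $s=s(r)\ge r$ so large that this number is at most $s^2/(2r^2)-s$.

We use the following result of Lov\'asz and Schrijver \cite{LS}. For fixed $i$, their convex set $N_+^i(G)\subseteq[0,1]^{\cE}$ contains the incidence vectors of all independent sets, and linear functions can be optimized over it to any desired accuracy in polynomial time. Moreover, it satisfies every inequality that is valid for independent sets and whose support has independence number at most $i$.

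Let $w\ge0$ be link weights, and let $w^*$ be the largest weight of an independent set. Taking $i=s-1$, we can find in polynomial time a vector $x\in[0,1]^{\cE}$ with $w\cdot x\ge w^*/2$ and
\begin{equation}\label{eq:relax}
x(Y)\le s\quad\text{whenever $Y$ contains no independent set of size $s$.}
\end{equation}
The slack in these two inequalities absorbs the numerical error. In each slot RECS does the following.
\begin{itemize}
\item[(1)] Set $w_l=\max_P\{Q_lf_l(j,P)-U_lP\}\ge0$, and let $P_l^*$ be a maximizer.
\item[(2)] Compute $x$ as above.
\item[(3)] Start with $Z=\cE$, and repeatedly remove from $Z$ a link $l$ that minimizes $x(I_l\cap Z)$. This orders the links. Let $I_l^-$ and $I_l^+$ be the earlier and later neighbors of $l$.
\item[(4)] In this order, compute $v_l=[w_l-v(I_l^-)]^+$. Then, in the reverse order, select each link that has $v_l>0$ and no neighbor already selected. A selected link transmits with power $P_l^*$.
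\end{itemize}

The policy does not need the LPF, the channel law or the arrival rates. The degree of its polynomial running time depends only on $r$. Step 2 is a centralized semidefinite program, so RECS is considerably more expensive than GECS.

\begin{example}
Let $G$ be a star whose center has weight $3$ and whose $K\ge2$ leaves have weight $2$. Choosing the heaviest link first gives weight $3$. The optimal $x$ is $1$ on the leaves and $0$ at the center. With this $x$, step 3 puts the leaves first. Step 4 gives them $v_l=2$ and gives the center $v_l=0$. The leaves are selected, with total weight $2K$.
\end{example}

The intuition behind RECS is that step 4 loses only a factor $1+\max_lx(I_l^+)$. If this factor is large, then in some set of links every link sees a large fractional interference. Constraint \eqref{eq:relax} forces that interference to be spread thinly. A random sample of the links then contains a sparse bipartite graph in which maximal schedules can starve every link. A large LPF rules this out.

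\section{Performance Characterization}

We use the LPF in the form due to Joo, Lin and Shroff \cite{JLS}.

\begin{defn}
For nonempty $L\subseteq\cE$, let $\mathcal M_L$ be the convex hull of the incidence vectors of the maximal independent sets of $G[L]$. The set $L$ satisfies \emph{$\sigma$-local pooling} if there are no $\mu,\nu\in\mathcal M_L$ with $\sigma\mu_l>\nu_l$ for all $l\in L$. The LPF $\sigma^*$ of $G$ is the supremum of the $\sigma$ for which every $L$ satisfies $\sigma$-local pooling.
\end{defn}

Theorem \ref{thm:ach} shows that, on $K_{r,r}$-free graphs, the LPF yields a guarantee under fading that is independent of the size of the network.

\begin{thm}\label{thm:ach}
For each $r\ge2$ there is a constant $C_r$ with the following property. Let $G$ be $K_{r,r}$-free with LPF $\sigma^*$, and put
\[
\gamma=\exp\Big(-\frac{C_r}{\sigma^*}\ln\frac{2}{\sigma^*}\Big).
\]
\begin{itemize}
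\item[(a)] For all weights $w\ge0$, steps 2--4 return an independent set of weight at least $\gamma w^*$.
\item[(b)] For every channel law, all power budgets and every $\lambda\in\gamma\Lambda$, RECS satisfies $\E\sum_l(Q_l(T)+U_l(T))\le3n\sqrt T$. If $\lambda+\zeta\one\in\gamma\Lambda$ for some $\zeta>0$, the time average of $\E\sum_lQ_l(t)$ is at most $2n/\zeta$.
\end{itemize}
\end{thm}

The proof is in Appendix A. Part (a) holds for arbitrary weights, so it also supplies the approximate scheduler that cross-layer congestion control schemes such as \cite{LinShroff} require.

The converse rests on the following hypothesis, which is weaker than the randomized Exponential Time Hypothesis.

\medskip
\noindent\textbf{Hypothesis H.} There is an $\varepsilon>0$ such that no bounded-error randomized algorithm decides 3SAT on $n_0$ variables in time $O(2^{n_0^\varepsilon})$.

\begin{thm}\label{thm:conv}
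Assume Hypothesis H. There are $c,\sigma_0>0$ such that for every $\sigma\in(0,\sigma_0]$ there is a class $\mathcal C_\sigma$ of $K_{14,14}$-free conflict graphs, each with LPF at least $\sigma$, for which the following hold.
\begin{itemize}
\item[(a)] With static channels, an efficient policy guarantees the fraction $\sigma$ on $\mathcal C_\sigma$.
\item[(b)] With fading, no efficient policy guarantees the fraction $e^{-c/\sigma}$ on $\mathcal C_\sigma$. This remains true for ON/OFF channels, correlated across links, with one nonzero power level and budgets that never bind.
\item[(c)] No randomized polynomial-time algorithm finds, in every graph of $\mathcal C_\sigma$, an independent set of at least $e^{-c/\sigma}$ times the maximum size.
\end{itemize}
\end{thm}

Appendix B defines the class and proves (a), which does not need Hypothesis H. Appendix C proves (b) and (c). In those parts $\sigma$ is a fixed constant, and the polynomials in Definition \ref{def:eff} may depend on it arbitrarily. The two impossibility statements apply all the more to the class of all graphs with LPF at least $\sigma$.

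\begin{cor*}
Let $\gamma_r(\sigma)$ be the supremum of the fractions that efficient policies guarantee under fading on $K_{r,r}$-free graphs with LPF at least $\sigma$. Under Hypothesis H, for $r\ge14$ and $\sigma\le\sigma_0$,
\[
\frac{c}{\sigma}\;\le\;\ln\frac1{\gamma_r(\sigma)}\;\le\;\frac{C_r}{\sigma}\ln\frac2\sigma .
\]
\end{cor*}

The contrast between (a) and (b) has a simple source. In a static network, the arrival rate and the budget of a link determine how often it must be active. The traffic therefore tells the scheduler which point of the independent set polytope to aim for. Under fading, the traffic reveals only an average over channel states, and the right schedule for each state can stay hidden.

\section{Conclusion}

We studied whether the LPF describes joint scheduling and power control once the channels fade. On graphs that exclude a fixed induced biclique it does, in the sense that it yields a constant fraction of the stability region in polynomial time. Under Hypothesis H, however, the best such fraction is exponentially small in the inverse of the LPF, already for $K_{14,14}$-free graphs.

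We do not know whether Theorem \ref{thm:ach} has an analogue with no excluded biclique, or whether the logarithm in the Corollary is needed. The converse does not cover channels that fade independently across links, geometric conflict graphs, or policies with superpolynomial convergence time.

\appendices

\section{Proof of Theorem \ref{thm:ach}}

Notation introduced in an appendix is local to it unless it is explicitly reused. Let $\Delta=\max_lx(I_l^+)$ for the order of step 3. The first lemma is the fractional local ratio bound of \cite{BHNSS}.

\begin{lem}\label{lem:round}
For any $x\in[0,1]^{\cE}$, steps 3 and 4 select a set $S$ with $w(S)\ge w\cdot x/(1+\Delta)$.
\end{lem}
\begin{proof}
We have $w_l\le v_l+v(I_l^-)$, with equality if $v_l>0$. Each link with $v_l>0$ is in $S$ or has a later neighbor in $S$. Hence $w(S)=\sum_{l\in S}(v_l+v(I_l^-))\ge v(\cE)$. On the other hand, $w\cdot x\le\sum_lv_l(x_l+x(I_l^+))\le(1+\Delta)v(\cE)$.
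\end{proof}

The next four lemmas bound $\Delta$. In them $G$ is $K_{r,r}$-free and $x$ satisfies \eqref{eq:relax}. Put $C_0=5sr^2$ and $\Phi(Y)=\sum_{u\in Y}x_u\,x(I_u\cap Y)$.

\begin{lem}\label{lem:sparse}
If $\Delta\ge1$ and $x(Y)\le\Delta$, then $\Phi(Y)\le C_0\Delta^{2-1/r}$.
\end{lem}
\begin{proof}
First let $W$ be any set with $x(W)\ge4sr^2$. Restrict $x$ to $W$. While the support contains an independent set of size $s$, subtract the largest multiple of its incidence vector that keeps all entries nonnegative. By \eqref{eq:relax}, the final remainder has mass at most $s$.

If $T,T'$ are independent sets of size $s$, the edges between them form an induced bipartite graph on $T\setminus T'$ and $T'\setminus T$. By the choice of $s$, at most $s^2/(2r^2)$ pairs in $T\times T'$ are equal or adjacent. So the sum of $x_ux_{u'}$ over equal or adjacent ordered pairs in $W$ is at most
\[
\frac{x(W)^2}{2r^2}+2s\,x(W)\le\frac{x(W)^2}{r^2}.
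\]
Consequently, $r$ links drawn independently from $W$ in proportion to $x$ are distinct and pairwise nonadjacent with probability at least $1/2$.

Now put $d_u=x(I_u\cap Y)$ and $Y'=\{u\in Y:d_u\ge4sr^2\}$. Sum $x_ux_{u_1}\cdots x_{u_r}$ over all tuples in $Y$ for which $u_1,\dots,u_r$ are distinct, pairwise nonadjacent neighbors of $u$. By the previous paragraph, the sum is at least $\frac12\sum_{u\in Y'}x_ud_u^r$. The common neighborhood of such $u_1,\dots,u_r$ has no independent set of size $r$, so its mass is at most $s$. Hence the sum is at most $s\,x(Y)^r$. H\"older's inequality gives
\[
\Phi(Y)\le x(Y)^{1-1/r}\big(2s\,x(Y)^r\big)^{1/r}+4sr^2x(Y)\le C_0\Delta^{2-1/r}.\qedhere
\]
\end{proof}

Lemmas \ref{lem:tri} and \ref{lem:bip} are weighted and colored versions of arguments in \cite[Sections 4 and 3.1]{KLST}.

\begin{lem}\label{lem:tri}
Let $m\ge1$ be an integer. If $\Delta\ge(12\sqrt{C_0}\,m)^{2r}$, then $G$ has an induced triangle-free subgraph of minimum degree at least $m$.
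\end{lem}
\begin{proof}
Let $L$ be the set $Z$ at a moment of step 3 when the minimum equals $\Delta$, and work inside $G[L]$. Then $x(I_u)\ge\Delta$ and $x(I_u^+)\le\Delta$ for all $u\in L$. In particular $\sum_ux_u\,x(I_u^+)\ge\Delta x(L)/2$. Put $\theta=(16C_0\Delta^{2-1/r})^{-1/2}$. Then $\theta\Delta\ge3m$, and $\theta^2\Phi(I_u^+)\le1/16$ by Lemma \ref{lem:sparse}.

Sample each $u\in L$ independently with probability $\theta x_u$. Discard a sampled $u$ if $I_u^+$ contains two adjacent sampled links. The survivors induce a triangle-free graph.

Take $u'\in I_u^+$ and condition on both links being sampled. Then $u'$ is discarded with probability at most $1/16$, and $u$ with probability at most $1/16+\theta x(I_u^+\cap I_{u'})$. So the expected number of surviving edges is at least
\[
\theta^2\sum_ux_u\Big(\frac78x(I_u^+)-\theta\,\Phi(I_u^+)\Big)\ge\theta^2x(L)\Big(\frac{7\Delta}{16}-\frac1{16\theta}\Big)\ge\frac38\theta^2\Delta\,x(L)>m\theta\,x(L).
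\]
The expected number of survivors is at most $\theta x(L)$. Hence some outcome has more than $m$ edges per vertex. Repeatedly deleting vertices of degree less than $m$ leaves the required subgraph.
\end{proof}

For an integer $k>r$, put $K=rk^{3(r-1)}$. Call a pair of disjoint nonempty independent sets $A,B$ a \emph{$k$-trap} if $A$ has a partition $A_1,\dots,A_k$ such that each vertex of $B$ has exactly one neighbor in each $A_i$, and each vertex of $A$ has at least $K$ neighbors in $B$.

\begin{lem}\label{lem:bip}
A triangle-free graph of minimum degree at least $m=(256Kk)^k$ contains a $k$-trap.
\end{lem}
\begin{proof}
Pass to a minimal induced subgraph of minimum degree at least $m$, and let $n'$ be its order. By minimality, each of its nonempty induced subgraphs has a vertex of degree at most $m$. So its edges can be oriented with all out-degrees at most $m$. At least $n'/2$ vertices have degree at most $4m$. Call them light.

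Put $p=1/(128Kkm)$. Independently, give each vertex color $i$ with probability $p$ for $i=1,\dots,k$, and otherwise leave it uncolored. Let $A_i$ consist of the vertices of color $i$ that have no colored out-neighbor. Their union $A$ is independent.

A light vertex $b$ has exactly one neighbor of each color with probability at least $(mp/2)^k(1-4mkp)\ge1/(2m)$. When this happens, mark $b$ according to an independent coin, biased so that $b$ is marked with overall probability $1/(16m)$. Adjacent vertices have disjoint neighborhoods, so their marks are independent. Let $B$ consist of the marked, uncolored vertices that have no marked neighbor and whose colored neighbors all lie in $A$. Then $B$ is independent and disjoint from $A$.

Condition on $b$ being marked. It is colored with probability $kp\le1/8$, and it has a marked neighbor with probability at most $1/4$. The out-neighbors of its $k$ colored neighbors are not adjacent to $b$, so one of them is colored with probability at most $k\cdot m\cdot kp\le1/8$. It follows that
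\[
\E|B|\ge\frac{n'}{64m}>\frac{n'}{128m}\ge K\,\E|A|.
\]
Fix an outcome with $|B|>K|A|$. While some $a\in A$ has fewer than $K$ neighbors in $B$, delete $a$ together with those neighbors. This preserves $|B|>K|A|$, and each remaining vertex of $B$ keeps all $k$ of its neighbors in $A$. The result is a $k$-trap.
\end{proof}

\begin{lem}\label{lem:trap}
If a $K_{r,r}$-free graph contains a $k$-trap, then $\sigma^*\le(r+1)/k$.
\end{lem}
\begin{proof}
Work in $L=A\cup B$, and fix $a\in A$. We first find a sunflower among the neighborhoods of the neighbors of $a$. Choose a largest $Z\subseteq A$ such that $a\in Z$, $|Z|\le r$, and $Z$ has at least $rk^{3(r-|Z|)}$ common neighbors. The set $\{a\}$ qualifies, and $|Z|<r$ because there is no induced $K_{r,r}$.

Take a maximal family of common neighbors $b$ of $Z$ for which the sets $I_b\setminus Z$ are pairwise disjoint. These sets are nonempty because $k>r$. If the family had fewer than $k^2$ members, a set of fewer than $k^3$ vertices would meet $I_b\setminus Z$ for every common neighbor $b$. One of those vertices could then be added to $Z$. So there are neighbors $b_1,\dots,b_{k^2}$ of $a$ whose neighborhoods are disjoint outside $Z$.

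Now form a random set $S\subseteq A$ by choosing $i\in\{1,\dots,k\}$ uniformly and keeping each vertex of $A_i$ independently with probability $1-1/k$. Let $B'$ consist of the vertices of $B$ with no neighbor in $S$. Let $A'\supseteq S$ consist of the vertices of $A$ with no neighbor in $B'$. Then $A'\cup B'$ is a maximal independent set of $G[L]$. Let $\nu\in\mathcal M_L$ be its mean incidence vector.

Each $b\in B$ has $\nu_b=1/k$. For the vertex $a$, the class $A_i$ meets $Z$ with probability at most $(r-1)/k$. If it does not, then $b_1,\dots,b_{k^2}$ have distinct neighbors in $A_i$, and they all miss $B'$ with probability $(1-1/k)^{k^2}\le1/k$. Hence $\nu_a\le r/k$ for every $a\in A$.

Both $A$ and $B$ are maximal independent sets of $G[L]$. So the vector $\mu$ equal to $r/(r+1)$ on $A$ and $1/(r+1)$ on $B$ is in $\mathcal M_L$. Since $\nu\le\frac{r+1}{k}\mu$, the set $L$ violates $\sigma$-local pooling for every $\sigma>(r+1)/k$.
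\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Take $k=\lfloor(r+1)/\sigma^*\rfloor+1$. By Lemma \ref{lem:trap}, $G$ has no $k$-trap. Lemmas \ref{lem:tri} and \ref{lem:bip} then give
\[
\Delta<\big(12\sqrt{C_0}\,(256Kk)^k\big)^{2r}=\exp\big(O_r(k\ln k)\big).
\]
By Lemma \ref{lem:round}, $w(S)\ge w^*/(2+2\Delta)$. This proves (a).

Part (b) follows by the usual drift argument \cite{Neely,LinShroff}. Let $V=\sum_l(Q_l^2+U_l^2)$. Squaring the queue recursions gives
\begin{equation}\label{eq:drift}
\E[V(t+1)-V(t)\mid Q,U]\le4n+2\big(Q\cdot\lambda-U\cdot P^{av}-\E[w(S)\mid Q,U]\big).
\end{equation}
Suppose $\lambda+\zeta\one\in\gamma\Lambda$ with $\zeta\ge0$. Comparing $w^*$ with the stationary rule that supports $(\lambda+\zeta\one)/\gamma$, we get
\[
\E[w(S)\mid Q,U]\ge\gamma\,\E[w^*\mid Q,U]\ge Q\cdot(\lambda+\zeta\one)-\gamma\,U\cdot P^{av}.
\]
So the drift is at most $4n-2\zeta\sum_lQ_l$. Summing over slots gives the bound $2n/\zeta$ when $\zeta>0$. In all cases it gives $\E V(T)\le4nT$, and the Cauchy--Schwarz inequality yields $\E\sum_l(Q_l(T)+U_l(T))\le\sqrt{8n^2T}\le3n\sqrt T$.
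\end{proof}

\section{Proof of Theorem \ref{thm:conv}(a)}

For disjoint independent sets $A,B$, let $e(A,B)$ be the number of edges between them. Let $\beta(G)$ be the least number such that $e(A,B)\le\beta(G)(|A|+|B|)$ for all such pairs. Put $b=\lfloor(\sigma^{-1}-1)/2\rfloor$ and $\sigma'=1/(2b+1)\ge\sigma$. We define
\[
\mathcal C_\sigma=\{G:\ G\text{ is $K_{14,14}$-free and }\beta(G)\le b\}.
\]

Let $G\in\mathcal C_\sigma$, and let $x$ be the mean incidence vector of a random independent set. For two independent samples $A,A'$ of this set,
\begin{equation}\label{eq:quad}
\sum_lx_l\,x(I_l)=\E\,e(A\setminus A',A'\setminus A)\le2b\,x(\cE).
\end{equation}

We first bound the LPF. Let $\mu,\nu\in\mathcal M_L$, extended by zero outside $L$. Maximality gives $\nu_l+\nu(I_l)\ge1$ for $l\in L$. If $\sigma'\mu_l>\nu_l$ for all $l\in L$, then \eqref{eq:quad} gives
\[
\mu(L)\le\sum_l\mu_l\big(\nu_l+\nu(I_l)\big)<\sigma'\sum_l\mu_l\big(\mu_l+\mu(I_l)\big)\le\sigma'(1+2b)\mu(L)=\mu(L).
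\]
This is impossible, so $\sigma^*\ge\sigma'\ge\sigma$.

Now let the channels be static and $\lambda\in\sigma'\Lambda$. For each link, a linear program gives the least fraction of time $x_l$ in which a mixture of its power levels delivers mean rate at least $\lambda_l/\sigma'$ within the budget $P_l^{av}$. The vector $x$ is dominated by the activation frequencies of a feasible stationary rule. So its restriction to any set $Z$ is the mean of a random independent set. By \eqref{eq:quad}, every nonempty $Z$ contains a link with $x(I_l\cap Z)\le2b$.

Run RECS with this fixed $x$ in place of step 2. Then $\Delta\le2b$. Also $x_lw_l\ge Q_l\lambda_l/\sigma'-U_lP_l^{av}$, so Lemma \ref{lem:round} gives $w(S)\ge Q\cdot\lambda-\sigma'U\cdot P^{av}$. The drift in \eqref{eq:drift} is at most $4n$, and \eqref{eq:guar} follows as before. \qed

\section{Proof of Theorem \ref{thm:conv}(b) and (c)}

We keep $\beta$, $b$ and $\mathcal C_\sigma$ from Appendix B. From a formula we build a graph $H$ whose independence number has a gap of $q^{\Omega(1)}$ while $\beta(H)=O(\ln q)$. Two unrelated large independent sets would make $\beta(H)$ large, so the construction needs a unique witness with a unique encoding. We then embed $H$ in a fading network whose arrival rates do not reveal the witness.

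We use two published theorems.
\begin{itemize}
\item \emph{Isolation} \cite{VV}. A randomized polynomial-time map sends 3SAT formulas on $n_0$ variables to 3SAT formulas. Unsatisfiable formulas stay unsatisfiable. With probability $\Omega(1/n_0)$, a satisfiable formula is sent to one with exactly one satisfying assignment.
\item \emph{Low-degree test} \cite[Theorem 1.5]{HKSS}, strengthening \cite{AS}. There is a constant $\tau\in(0,1]$ with the following property. Let $\psi:\F_q^M\to\F_q$, let each line of $\F_q^M$ carry a polynomial of degree at most $d$, and let $\epsilon_1>\epsilon_0>(d/q)^\tau$. Suppose that, for a random point on a random line, $\psi$ agrees with the polynomial of the line with probability at least $\epsilon_1$. Then $\psi$ agrees with one $M$-variate polynomial of degree at most $d$ on at least a fraction $\epsilon_1-\epsilon_0$ of $\F_q^M$.
\end{itemize}
We also use the Schwartz--Zippel bound: a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/q$ of the points.

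Let $\varepsilon$ be as in Hypothesis H, and put $m=\lceil n_0^{\varepsilon/8}\rceil$. Choose a constant $d=d(\varepsilon)\ge2$ so that the formula produced by isolation has at most $m^{d-1}$ clauses. Let $q$ be a prime that is sufficiently large in terms of $d$, write $\F=\F_q$, and put
\[
\delta=\frac1{\lceil q^{\tau/3}\rceil},\qquad R=q^{\binom{d+9}{9}},\qquad b_0=128\lceil\ln(eR/\delta)\rceil,\qquad D=\frac{b_0}{\delta}.
\]
Then $b_0=O_d(\ln q)$. By Bertrand's postulate, for all small $\sigma$ we can choose $q$ with
\begin{equation}\label{eq:q}
128b_0+9\le b\qquad\text{and}\qquad4\delta\le e^{-c/\sigma},
\end{equation}
where $c>0$ depends only on $d$. From now on $\sigma$, $d$ and $q$ are fixed and $n_0\to\infty$.

\subsection{A unique algebraic witness}

Repeat clauses until there are exactly $m^{d-1}$. In an index $i=(i_1,\dots,i_d)\in[m]^d$, the first $d-1$ entries name a clause. The last entry names one of the at most seven assignments to its variables that satisfy it. The remaining indices are void. Put $C_{ij}=1$ if $i$ or $j$ is void, or if $i$ and $j$ give different values to some variable. Otherwise put $C_{ij}=0$. Consider the following system for $z\in\F^{[m]^d}$:
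\begin{equation}\label{eq:sys}
\sum_{i_d}z_i=1\ \text{ for every clause},\qquad C_{ij}z_iz_j=0\ \text{ for all }i,j.
\end{equation}
A solution vanishes on void indices and has exactly one nonzero entry per clause, which equals $1$. So the solutions correspond one to one to the satisfying assignments of the variables that occur in the formula.

Let $X,Y\in(\F^m)^d$, $V\in(\F^{m^2})^d$ and $W\in(\F^{m^4})^d=\F^M$, where $M=dm^4$. Define the $d$-linear forms
\begin{gather*}
z(X)=\sum_iz_i\prod_{k=1}^dX_k(i_k),\qquad C(V)=\sum_{i,j}C_{ij}\prod_{k=1}^dV_k(i_k,j_k),\\
g_z(W)=\sum_{i,j,i',j'}C_{ij}z_{i'}z_{j'}\prod_{k=1}^dW_k(i_k,j_k,i'_k,j'_k).
\end{gather*}
Let $V\otimes X\otimes Y\in\F^M$ have blocks $V_k\otimes X_k\otimes Y_k$. Let $V^\circ\in\F^M$ have entries $V^\circ_k(y,y',y,y')=V_k(y,y')$ and zeros elsewhere. Fix a tuple $V^*$ of basis vectors with $C(V^*)=1$, which exists because some index is void. Put $Y^*=(e_1,\dots,e_1,\one)$.

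For a polynomial $g$ on $\F^M$ of degree at most $d$, write $\hat g(X)=g(V^*\otimes X\otimes Y^*)$. For $\omega=(\alpha,W,V,X,Y)$ with $\alpha\in\F^d$, consider the equations
\begin{align}
g(\alpha_1W_1,\dots,\alpha_dW_d)&=\alpha_1\cdots\alpha_d\,g(W),\label{eq:t1}\\
\hat g(X_1,\dots,X_{d-1},\one)&=\textstyle\prod_{k<d}(\one\cdot X_k),\label{eq:t2}\\
g(V\otimes X\otimes Y)&=C(V)\,\hat g(X)\,\hat g(Y),\label{eq:t3}\\
g(V^\circ)&=0.\label{eq:t4}
\end{align}
They involve the values of $g$ at seven points $p_1(\omega),\dots,p_7(\omega)$.

\begin{lem}\label{lem:alg}
If $z$ solves \eqref{eq:sys}, then $g_z$ satisfies \eqref{eq:t1}--\eqref{eq:t4} for all $\omega$. If a polynomial $g$ of degree at most $d$ satisfies them for more than a fraction $3d/q$ of all $\omega$, then $g=g_z$ for a solution $z$.
\end{lem}
\begin{proof}
For any $z$,
\[
g_z(V\otimes X\otimes Y)=C(V)z(X)z(Y),\qquad g_z(V^\circ)=\sum_{i,j}C_{ij}z_iz_j\prod_kV_k(i_k,j_k).
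\]
A solution has $z(Y^*)=1$, so $\hat g_z(X)=z(X)$. The first claim follows.

Each equation has degree at most $3d$ in $\omega$. Under the second assumption, all four are therefore polynomial identities. By \eqref{eq:t1}, each monomial of $g$ has degree one in each block. So $g$ is $d$-linear, and $\hat g(X)=z(X)$ for some $z$. The tensors $V_k\otimes X_k\otimes Y_k$ span $\F^{m^4}$, so \eqref{eq:t3} gives $g=g_z$. Now \eqref{eq:t2} and \eqref{eq:t4} say that $z$ solves \eqref{eq:sys}.
\end{proof}

\subsection{Cells and labels}

A \emph{cell} is a triple $u=(\omega,a,a')$ with $a,a'\in\F^M$. The number $N$ of cells satisfies $q^{3M}\le N\le q^{O(M)}$. Let $T_u$ be the linear span of $a,a',p_1(\omega),\dots,p_7(\omega)$. A \emph{label} of $u$ is a function on $T_u$ that is the restriction of a polynomial of degree at most $d$ and satisfies \eqref{eq:t1}--\eqref{eq:t4} at $\omega$. Since $\dim T_u\le9$, a cell has at most $R$ labels.

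Assume for now that \eqref{eq:sys} has at most one solution. If it has a solution $z$, call the restriction of $g_z$ to $T_u$ the \emph{planted} label of $u$. Otherwise no label is planted.

A random point of the cell $u$ is
\[
p=\xi a+\xi'a'+\sum_{i=1}^7\xi_ip_i(\omega),
\]
where the coefficients are independent, $\xi$ is uniform on $\F\setminus\{0\}$, and the others are uniform on $\F$. Let $\rho_u$ be the law of $p$. If $u$ is uniform, then so is $p$. For cells $u,v$ with labels $\phi,\phi'$, define
\[
\kappa(u,v)=\frac{q^M}{N}\sum_p\rho_u(p)\rho_v(p),
\]
and let $\kappa^{\ne}(u,\phi;v,\phi')$ be the same expression with the sum restricted to the points of $T_u\cap T_v$ where $\phi\ne\phi'$. The matrix $\kappa$ is symmetric and stochastic. Its entries are at most $q^M/N\le N^{-2/3}$.

The nonzero eigenvalues of $\kappa$ are those of the chain that moves from a point to a cell and then to a new point of that cell. For two random points of a random cell, the two pairs $(\xi,\xi')$ are linearly independent with probability $1-1/q$. In that case the points are independent and uniform. In the other case each point is still uniform. So all eigenvalues other than the top one have modulus at most $1/q$. For vectors $y,y'$ indexed by cells, this gives
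\begin{equation}\label{eq:mix}
y^{\mathsf T}\kappa\,y'\le\frac{(\one\cdot y)(\one\cdot y')}{N}+\frac{\|y\|_2\|y'\|_2}{q}.
\end{equation}

\begin{lem}\label{lem:sound}
Let $S$ be a set of $\eta N$ cells, with $\eta\ge\delta$, and let each $u\in S$ have a label $\phi_u$ that is not planted. Then
\[
\sum_{u,v\in S}\kappa^{\ne}(u,\phi_u;v,\phi_v)\ge\eta^2N/32 .
\]
\end{lem}
\begin{proof}
Draw a uniform cell $u$ and a random point $p$ of it. Put $\pi(p)=\Pr[u\in S\mid p]$ and $\pi(p,y)=\Pr[u\in S,\ \phi_u(p)=y\mid p]$. The sum in the lemma equals
\begin{equation}\label{eq:dis}
N\,\E_p\Big[\pi(p)^2-\sum_{y\in\F}\pi(p,y)^2\Big].
\end{equation}
Suppose that it is less than $\eta^2N/32$.

The mean of $\pi(p)$ is $\eta$, and by \eqref{eq:mix} its variance is at most $\eta/q$. So $\pi(p)<\eta/2$ on at most a fraction $4/(q\eta)\le1/4$ of the points. Call $p$ \emph{decided} if $\pi(p)\ge\eta/2$ and $\pi(p,y)\ge\pi(p)/2$ for some $y$. At an undecided point with $\pi(p)\ge\eta/2$, the bracket in \eqref{eq:dis} is at least $\eta^2/8$. Fewer than a quarter of the points can be of this kind. Hence at least half of the points are decided.

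At a decided point, let $\psi(p)$ be such a value $y$, so that $\pi(p,\psi(p))\ge\delta/4$. At the other points, choose $\psi$ so that no polynomial of degree at most $d$ agrees with it at more than $2q^{M-1}$ undecided points. Random values achieve this for large $M$. Indeed, there are $q^{\binom{M+d}{d}}$ polynomials, and by the Chernoff bound each one exceeds the limit with probability at most $\exp(-q^{M-1}/3)$.

We now have $\Pr[u\in S,\ \phi_u(p)=\psi(p)]\ge\delta/8$. Let $\xi'$ vary with everything else fixed. Unless $a'=0$, which has probability $q^{-M}$, the point $p$ runs over a uniformly random line. On this line $\phi_u$ has degree at most $d$. So the polynomials that best fit $\psi$ on each line have average agreement at least $\delta/8-q^{-M}\ge\delta/9$.

The low-degree test, with $\epsilon_0=\delta/18$, gives a polynomial $g$ of degree at most $d$ that agrees with $\psi$ on at least a fraction $\delta/18$ of the points. Thus at least a fraction $\delta/18-2/q\ge\delta/20$ of all points are decided and have $g(p)=\psi(p)$. It follows that
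\[
\Pr[u\in S,\ \phi_u(p)=g(p)]\ge\delta^2/80 .
\]
If $\phi_u\ne g|_{T_u}$, the two agree at a random point of $u$ with probability at most $d/(q-1)\le2d/q$. So the cells $u\in S$ with $\phi_u=g|_{T_u}$ make up at least a fraction $\delta^2/80-2d/q>3d/q$ of all cells. By Lemma \ref{lem:alg}, $g=g_z$ for a solution $z$. The labels of those cells are then planted, a contradiction.
\end{proof}

\subsection{The graph $H$}

The vertices of $H$ are the pairs $(u,\phi)$ in which $\phi$ is a label of $u$. The vertices of each cell form a clique. For $u\ne v$, join $(u,\phi)$ and $(v,\phi')$ independently with probability $D\kappa^{\ne}(u,\phi;v,\phi')$, which is at most $DN^{-2/3}$. We call these the random edges. Every independent set has at most $N$ vertices. If \eqref{eq:sys} has a solution, the planted vertices form an independent set of size $N$.

\begin{lem}\label{lem:H}
Suppose that \eqref{eq:sys} has at most one solution.
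\begin{itemize}
\item[(i)] With probability at least $1-e^{-\delta N}$, every independent set of $H$ has fewer than $\delta N$ non-planted vertices.
\item[(ii)] With probability $1-o(1)$, we have $\beta(H)\le32b_0+2$, and $e(A,B)\le\frac32(|A|+|B|)$ for all disjoint independent sets with $|A|+|B|\le28$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $k=\lceil\delta N\rceil$. There are at most $\binom Nk R^k\le(eR/\delta)^k$ sets of $k$ non-planted vertices in distinct cells. By Lemma \ref{lem:sound}, the expected number of random edges in each is at least $D\delta k/64\ge2k\ln(eR/\delta)$. So each is independent with probability at most $(eR/\delta)^{-2k}$. A union bound gives the claim.

(ii) Call a vertex set $S$ \emph{admissible} if it has at most two vertices in each cell and at most $2\delta N$ non-planted vertices. Every random edge has a non-planted end. Apply \eqref{eq:mix} to the vectors that count, cell by cell, the vertices of $S$ and its non-planted vertices. The expected number $\mu_S$ of random edges in an admissible $S$ then satisfies
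\[
\mu_S\le D\big(2\delta|S|+2|S|/q\big)\le4b_0|S|.
\]
If $|S|<\ln N$, we also have $\mu_S\le|S|^2DN^{-2/3}\le N^{-3/5}$.

The probabilities of the random edges at any vertex sum to at most $DR$. There are at most $4^k$ rooted plane trees on $k$ vertices. So the expected number of $k$-vertex trees made of random edges is at most $NR(4DR)^k\le NRe^{b_0k}$. Given that such a tree is present on an admissible set $S$, the probability that $S$ contains at least $i$ further random edges is at most $\mu_S^i/i!$.

Take $i=32b_0k$. This probability is then at most $(e/8)^i\le e^{-32b_0k}$ for every $k$, and at most $N^{-19b_0k}$ for $k<\ln N$. Both
\[
NR\sum_{k\ge\ln N}e^{-31b_0k}\qquad\text{and}\qquad NR\sum_{k\ge1}\big(eN^{-19}\big)^{b_0k}
\]
tend to zero. For $k\le28$, taking $i=2$ gives a total of $O(N\cdot N^{-6/5})=o(1)$.

Apply these bounds to each component of the random edges inside a set. With probability $1-o(1)$, every admissible $S$ spans at most $(32b_0+1)|S|$ random edges, and at most $|S|$ if $|S|\le28$. On the event in (i), the union $S$ of two disjoint independent sets is admissible. It spans at most $|S|/2$ clique edges, which completes the proof.
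\end{proof}

\subsection{The fading network}

Let $h\le NR$ be the number of vertices of $H$. If $h<N$, then \eqref{eq:sys} has no solution, so we assume $h\ge N$. Identify the vertices of $H$ with $\mathbb Z_h$, and put $J=h^{24}$. For all $i,j\in\mathbb Z_h$, choose independent uniform permutations $\pi_{ij}$ of $[J]$.

The links are the pairs $(i,y)\in\mathbb Z_h\times[J]$. The channel states are the pairs $(j,y)\in\mathbb Z_h\times[J]$, all equally likely. In state $(j,y)$, the set of ON links is
\[
O_{j,y}=\{(i,\pi_{ij}(y)):i\in\mathbb Z_h\}.
\]
Each link is ON in exactly one state for each $j$. The power levels are $0$ and $1$, and all budgets equal $1$. An ON link with power $1$ has rate $1$, and all other rates are $0$.

The conflict graph $G$ is the union of two kinds of edges. First, links with the same first coordinate form a clique. Second, each $O_{j,y}$ carries a copy of $H$, in which the link with first coordinate $i$ plays the vertex $i+j$. Thus every link plays every vertex of $H$ exactly once.

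Call a state \emph{clean} if it shares at most one ON link with each other state. The ON links of a clean state induce exactly a copy of $H$. Put $\bar\lambda_l=N/(hJ)$ if all states in which $l$ is ON are clean, and $\bar\lambda_l=0$ otherwise. This vector can be computed without solving \eqref{eq:sys}.

\begin{lem}\label{lem:G}
If $H$ has an independent set of size $N$, then $\bar\lambda\in\Lambda$. If $H$ has the properties in Lemma \ref{lem:H}(ii), then with probability $1-o(1)$ we have $G\in\mathcal C_\sigma$ and $\sum_l\bar\lambda_l\ge N/2$.
\end{lem}
\begin{proof}
In each clean state, activate the copy of a fixed independent set of size $N$. A link with $\bar\lambda_l>0$ is then served in $N$ of the $hJ$ states. This proves the first claim.

Consider the bipartite incidence graph that joins each state to its ON links. Any $k\le J/2$ specified edges are all present with probability at most $(2/J)^k$. The expected number of $4$-cycles is therefore at most $16h^4$, and with probability $1-o(1)$ there are at most $h^5$. In that case at most $2h^5$ states are not clean, and they contain at most $2h^6\le hJ/2$ links. Hence $\sum_l\bar\lambda_l\ge N/2$.

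Next, the probability that some set of $k\le4h^2$ vertices of the incidence graph spans more than $4k/3$ edges is at most
\[
\sum_{k=1}^{4h^2}(2hJ)^k\Big(\frac{2k^2}{J}\Big)^{4k/3}\le\sum_{k\ge1}\big(O(h^{-5/3})\big)^k=o(1).
\]
Assume that there is no such set. Let $A,B$ be disjoint independent sets of $G$, and put $S=A\cup B$. The cliques force $|S|\le2h$. Let $\mathcal O$ be the set of states with at least two ON links in $S$, and let $\iota$ be the number of incidences between $S$ and $\mathcal O$. Then $|\mathcal O|\le\iota/2\le h^2$. So $\iota\le\frac43(|S|+\iota/2)$, that is, $\iota\le4|S|$.

The cliques contribute at most $|S|/2$ edges between $A$ and $B$. Every other such edge lies in the copy of $H$ of a state in $\mathcal O$, and $A$ and $B$ are independent in each copy. Hence
\[
e(A,B)\le|S|/2+\beta(H)\,\iota\le(128b_0+9)|S|,
\]
and $\beta(G)\le b$ by \eqref{eq:q}. If $|A|=|B|=14$, the same count gives $e(A,B)\le14+\frac32\cdot4\cdot28=182<14^2$. So $G$ is $K_{14,14}$-free.
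\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{thm:conv}(b)]
Suppose that an efficient policy guarantees $e^{-c/\sigma}$ on $\mathcal C_\sigma$, with polynomial $p$ in \eqref{eq:guar}. Given a formula on $n_0$ variables, perform the following trial. Apply isolation and build $H$, rejecting if $h<N$. Build the fading network, and give it Bernoulli arrivals with rates $4\delta\bar\lambda$. Simulate the policy, within its time bound, for $T=\lceil(2p(\ell)/\delta)^2\rceil$ slots. Accept if in some slot it activates more than $\delta N$ pairwise non-interfering ON links.

If the formula is unsatisfiable, no label is planted. Acceptance then exhibits an independent set of $H$ with more than $\delta N$ non-planted vertices. By Lemma \ref{lem:H}(i), this has probability at most $e^{-\delta N}$.

If the formula is satisfiable, then with probability $\Omega(1/n_0)$ the system \eqref{eq:sys} has exactly one solution and the conclusions of Lemmas \ref{lem:H} and \ref{lem:G} hold. In that case $G\in\mathcal C_\sigma$, and $4\delta\bar\lambda\in e^{-c/\sigma}\Lambda$ by \eqref{eq:q}. In expectation, at least $2\delta NT$ packets arrive, and at most $p(\ell)\sqrt T\le\delta NT/2$ remain. So at least $\frac32\delta NT$ packets depart in expectation. A rejecting run serves at most $\delta NT$ packets, and every run serves at most $NT$. The simulation therefore accepts with probability at least $\delta/2$.

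Since $\delta$ is a constant, $O(n_0)$ independent trials decide satisfiability with bounded error. Each trial takes time polynomial in $N=q^{O(M)}=2^{O(n_0^{\varepsilon/2})}$. This contradicts Hypothesis H.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}(c)]
Run the supposed algorithm on $H$ itself, and accept if it returns an independent set of size more than $\delta N$. When \eqref{eq:sys} has exactly one solution, $H$ has an independent set of size $N$, and $H\in\mathcal C_\sigma$ with probability $1-o(1)$ by Lemma \ref{lem:H}(ii). A successful run then returns at least $e^{-c/\sigma}N\ge4\delta N$ vertices. When there is no solution, Lemma \ref{lem:H}(i) bounds the acceptance probability by $e^{-\delta N}$. Repeating the trial contradicts Hypothesis H as before.
\end{proof}

\end{document}
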